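# Rollover Plans versus Period Plans under Independent and Correlated Data Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service provider can offer time flexibility by pooling the quota of $t$ months (a *period plan*) or by keeping each monthly quota valid for $t$ months (a *rollover plan*). Wei, Yu, Lok and Gao designed contracts made of period plans and used the two-month plan as a stand-in for rollover. We ask which plan is worth more when rollover spends the newest data first. Under independent, identically distributed demand, the two have exactly the same value for every integer $t$. Serial correlation can break this tie once $t\ge3$. Our main theorem shows that rollover is strictly better, for every $t\ge3$ and every data cap, if demand is jointly normal with moderate, geometrically decaying correlation. This covers AR(1) demand with coefficient in $(0,1/3)$ and MA(1) demand with nonzero correlation in $(-1/3,1/3)$. The proof applies Stokes' theorem in the space of covariance matrices, and it turns Kac's formula for the expected maximum of a random walk into a strict inequality. If demand instead repeats its previous value with a fixed probability and is otherwise redrawn, the period plan is at least as good. Two consumers with the same monthly distribution and the same autocovariance can therefore rank the plans in opposite ways.

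## 1 Introduction

### 1.1 Background and Motivation

Wei et al. [1] study a service provider (SP) that screens consumers with a menu of period plans. Their analysis rests on an explicit valuation $V(\sigma,t)$. To compare this menu with practice, they model AT&T's rollover plan as a period plan with $t=2$, without proof.

The two plans behave differently. A period plan lets a quiet month pay for an earlier busy month, but it clears the balance on fixed dates. A rollover plan has no such dates, but it only moves data forward. Either plan can serve more demand on a given sample path.

This raises a question: *is a rollover plan with lifetime $t$ worth more or less than a period plan of length $t$?* The answer determines whether the contracts of [1] can be implemented by rollover. It is most interesting for correlated demand, since a trip or a change of habit can last longer than a month.

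### 1.2 Key Results and Contributions

Throughout, "rollover" means that the newest data is spent first, as in AT&T's plan [2].

1. *Exact Equivalence:* Under i.i.d. demand the two plans have the same value. No release schedule or spending order with the same lifetime and quota is worth less (Theorem 1).
2. *Correlated Normal Demand:* Suppose the autocorrelations are geometric and not all zero, the first is below $1/3$, and their sum lies in $(-1/3,1/2)$. Then rollover is strictly better for all $t\ge3$ and all caps. The gap is a sum of squares with positive weights (Theorem 2).
3. *General Covariances:* For any nondegenerate stationary normal demand, rollover is at least as good when $t=3$. For each larger $t$, the same holds if the correlation is weak enough or the cap is large enough (Theorem 3).
4. *Opposite Ranking:* For demand that is redrawn at geometric intervals, we compute the gap exactly and show that it favors the period plan (Theorem 4).

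We do not settle strongly correlated normal demand with $t\ge4$ and a general cap.

### 1.3 Related Literature on Rollover and Partial Sums

Wang, Gao and Huang [2] rank several one-month carryover rules under independent demand. Newest-first rollover is a last-in-first-out perishable inventory, which Cohen and Pekelman [3] described through ladder heights of a random walk.

For a walk with i.i.d. steps, Kac's formula [4], [5] reads
$$\mathbb E\max_{0\le j\le n}S_j=\sum_{t=1}^n\frac{\mathbb E S_t^+}{t}.\tag{1}$$
Strait [6] treated the equivalent quantity $\mathbb E\min_{1\le j\le t}S_j^+$. Theorem 1 is an application of the classical cyclic argument behind these results [5], [7].

Our main contribution concerns dependent steps. In reservoir theory, Yevjevich [8] proposed using (1) for the mean range of correlated normal sums. The formula is exact for exchangeable steps [9], and otherwise serves as an approximation [10]. We prove that it is a strict upper bound for the class in Theorem 2, with any drift and any $n\ge3$. We know of no earlier result giving the sign of its error term by term.

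We use Gaussian interpolation as in Plackett [11] and Slepian [12]. The usual comparison inequalities bound a maximum (see, e.g., [13]), whereas the rollover loss is a *difference* of two maxima. The demand model of Theorem 4 is due to Jacobs and Lewis [14]. Treating whole runs as the steps of a walk is familiar from work on run-and-tumble particles [15].

Section 2 gives the model. Sections 3, 4 and 5 treat independent, correlated normal and regime-switching demand. Section 6 gives numerical examples, and Section 7 concludes.

## 2 System Model

### 2.1 Service Provider Modeling

Fix an integer $t\ge2$ and an average monthly cap $q>0$. A *plan of lifetime $t$* issues a batch of $q_n\ge0$ units in month $n$, valid in months $n,\dots,n+t-1$. The schedule is $t$-periodic, with $q_1+\dots+q_t=tq$. Demand is served while valid data remains, and the rest is lost. The plan may draw on its batches in any order.

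The *rollover plan* has $q_n=q$ and draws on the newest batch first.

### 2.2 Consumer Modeling

Monthly demand $(D_n)$ is stationary and integrable, with mean $\mu$. To allow normal demand as in [1], we add any negative demand to that month's batch as a credit.

A plan with long-run expected monthly loss $L$ (an upper limit, if necessary) has valuation $\alpha(\mu-L)$, where $\alpha>0$. For the period plan, we use the formula of [1]:
$$V_P=\alpha(\mu-L_P),\qquad L_P=\tfrac1t\,\mathbb E(D_1+\dots+D_t-tq)^+ .$$
For i.i.d. normal demand, $V_P$ is their $V(\sigma,t)$. We write $V_R$ and $L_R$ for the rollover plan.

### 2.3 Problem Formulation

Let $X_n=D_n-q_n$ and $f(x_1,\dots,x_t)=\big(\min_{1\le j\le t}(x_1+\dots+x_j)\big)^+$.

**Lemma 1.** *Under newest-first spending, the loss in month $n\ge t$ is $f(X_n,X_{n-1},\dots,X_{n-t+1})$. No other spending order loses more.*

*Proof.* For $n-t\le j<n$, let $B_j$ be the amount left after month $j$ in batches $n-t+1,\dots,j$. Then $B_{n-t}=0$ and $B_j\ge(B_{j-1}-X_j)^+$, with equality under newest-first spending. The loss in month $n$ is $(X_n-B_{n-1})^+$. Unrolling the recursion gives both claims. ∎

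For the rollover plan, put $M_n=\max_{0\le j\le n}(X_1+\dots+X_j)$. Since $M_t-M_{t-1}=f(X_t,\dots,X_1)$,
$$L_R=\mathbb EM_t-\mathbb EM_{t-1}.\tag{2}$$

For a general schedule, we arrange the coordinates of $x\in\mathbb R^t$ on a circle, with indices modulo $t$. *Cut* $s$ lies between coordinates $s$ and $s+1$. Let $f_s(x)=f(x_{s+1},\dots,x_{s+t})$.

For a month $n\equiv-s \pmod t$, form $x^{(s)}$ by placing $X_j$ in coordinate $1-j$, for $n-t<j\le n$. By periodicity, all the $x^{(s)}$ have the same mean vector $h$. The newest-first loss is
$$L=\frac1t\sum_{s=0}^{t-1}\mathbb E f_s(x^{(s)}).\tag{3}$$
Our problem is to find the sign of $L_P-L$.

## 3 Equivalence under Independent Demand

Extend $x$ periodically, and let $S_j=x_1+\dots+x_j$ and $A=S_t$. Let $d_k(x)$ be the average of $S_k,\dots,S_{k+t-1}$ minus their minimum. Note that $d_k$ does not depend on $x_k$. Put $U_k=\mathbf 1_{\{A>0\}}d_k$.

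**Lemma 2.** *For every cut $s$, $\ f_s=A^+/t+U_s-U_{s+1}$.*

*Proof.* Both sides vanish if $A\le0$. Suppose $A>0$, and let $Y=\min_{s<j<s+t}S_j$. When the window moves from $s$ to $s+1$, its average rises by $A/t$. Its minimum rises by $\min(Y,S_s+A)-\min(Y,S_s)=f_s$. ∎

**Theorem 1 (Equivalence).** *Suppose the law of $(D_1,\dots,D_t)$ is invariant under cyclic shifts, as it is for i.i.d. demand. Then every newest-first plan of lifetime $t$ has valuation $V_P$. Every plan of lifetime $t$ has valuation at least $V_P$.*

*Proof.* All the $x^{(s)}$ have the same law, so the terms $U_s$ cancel in (3). Lemma 1 gives the second claim. ∎

In any contract of [1] with integer periods, the SP may thus replace each period plan by a rollover plan of the same lifetime. Incentive compatibility, individual rationality and revenue are unchanged.

For $t=2$, the hypothesis only says that $(D_1,D_2)$ and $(D_2,D_1)$ have the same law. Hence the identification in [1] is exact for every stationary normal demand, however correlated.

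## 4 Correlated Normal Demand

In this section, $t\ge3$ and demand is jointly normal, with autocovariance $r(k)$ and $r(0)=\sigma^2$. Let $\gamma(n)$ be the variance of the total demand in $n$ consecutive months.

### 4.1 Main Result

A set $T$ of three cuts divides the circle into arcs of lengths $a,b,c$. Define
$$\begin{aligned}\eta_T&=\tfrac12\big[\gamma(a+b)+\gamma(b+c)+\gamma(a+c)-\gamma(a)-\gamma(b)-\gamma(c)-\gamma(t)\big]\\&=\sum_{u=1}^a\sum_{w=1}^b\big[r(u+w-1)-r(u+w-1+c)\big].\end{aligned}\tag{4}$$

For a positive definite matrix $\Gamma$, let $p_\Gamma$ be the density of $N(h,\Gamma)$. The *tie density* $P_T(\Gamma)>0$ is the product of two factors under this law:

- the joint density, at zero, of the sums of $x$ over the three arcs;
- the probability, given that these sums vanish, that $\min_jS_j$ is attained at the cuts in $T$.

**Theorem 2 (Rollover is better).** *Let $r(k)=\kappa\rho^{k-1}$ for $k\ge1$, where $\kappa\ne0$, $0\le\rho<1$ and $0^0=1$. Assume*
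$$\frac{\kappa}{\sigma^2}<\frac13,\qquad-\frac13<\frac{\kappa}{\sigma^2(1-\rho)}<\frac12 .\tag{5}$$
*Then, for every $t\ge3$ and every cap $q$,*
$$V_R-V_P=\frac{\alpha}{2t}\sum_T\eta_T^2\,\bar P_T>0,\tag{6}$$
*where $\bar P_T$ is an average of $P_T(\Gamma)$ over the matrices constructed in Section 4.3. Moreover, every plan of lifetime $t$ has valuation at least $V_P$.*

AR(1) demand is the case $\kappa=\rho\sigma^2$, where (5) means $\rho<1/3$. MA(1) demand is the case $\rho=0$. Summing (2) over $t$ gives a consequence for random walks.

**Corollary 1.** *If the steps of a walk are stationary normal, with any mean and with covariance as in Theorem 2, then the left side of (1) is strictly smaller than the right side for every $n\ge3$.*

### 4.2 The Gap as a Surface Integral

Let $\Gamma^s$ be the covariance matrix of $x^{(s)}$, assumed positive definite. It describes $t$ consecutive months, read around the circle from cut $s$. The segments $\Gamma^0\to\Gamma^1\to\dots\to\Gamma^t=\Gamma^0$ form a closed loop.

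A *spanning surface* is a continuous, piecewise affine disc of positive definite matrices that is bounded by this loop and satisfies $\mathbf 1^\top\Gamma\mathbf 1=\gamma(t)$. On an affine piece, let $\Lambda,\Lambda'$ be the derivatives of $\Gamma$ in positively oriented coordinates. Define the cubic polynomial
$$C(\lambda)=\tfrac12\big[(\lambda^\top\Lambda\lambda)(\lambda^\top\Lambda'\mathbf 1)-(\lambda^\top\Lambda'\lambda)(\lambda^\top\Lambda\mathbf 1)\big].\tag{7}$$

Let $H=\{A=0\}$, with Lebesgue measure in any $t-1$ of the coordinates. On $H$, all the $d_k$ equal one function $d$.

**Proposition 1.** *For every spanning surface,*
$$t(L_P-L)=\iint\Big(\int_H d\cdot C(\nabla)p_\Gamma\Big).$$

*Proof.* Write $\mathbb E^s$ for expectation under $N(h,\Gamma^s)$. By (3) and Lemma 2,
$$t(L_P-L)=-\sum_{k=1}^t(\mathbb E^k-\mathbb E^{k-1})U_k .$$
Passing from cut $k-1$ to cut $k$ moves coordinate $k$ from the first place to the last. Only row and column $k$ change, and the sum of that row stays the same. Hence
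$$\Gamma^k-\Gamma^{k-1}=e_kg^\top+ge_k^\top,\qquad g=(\Gamma^k-\Gamma^{k-1})\mathbf 1.\tag{8}$$

The derivative of $p_\Gamma$ in a direction $\Lambda$ is $\frac12\sum_{a,b}\Lambda_{ab}\partial_a\partial_bp_\Gamma$. Along (8), it equals $\partial_k\partial_gp_\Gamma$. Since $d_k$ does not depend on $x_k$, integration in $x_k$ gives
$$-\int U_k\,\partial_k\partial_gp_\Gamma=\int_Hd\cdot\partial_gp_\Gamma .$$

Thus $t(L_P-L)$ is the integral around the loop of the smooth one-form $\omega_\Gamma(\Lambda)=\int_Hd\cdot\partial_{\Lambda\mathbf 1}p_\Gamma$. Its exterior derivative at $(\Lambda,\Lambda')$ is $\int_Hd\cdot C(\nabla)p_\Gamma$. Apply Stokes' theorem to each piece. ∎

For distinct cuts $i,j$, the *arc* $I=(i,j]$ consists of coordinates $i+1,\dots,j$, and $\bar I$ is its complement. For $T=\{i,j,k\}$ in cyclic order, put $I_1=(i,j]$, $I_2=(j,k]$ and $I_3=(k,i]$. Define
$$c_T=\tfrac12\,C(\mathbf 1_{I_1}-\mathbf 1_{I_2}).$$

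**Lemma 3.** *If a homogeneous cubic $C$ is invariant under translation along $\mathbf 1$ and vanishes at $\mathbf 1_I$ for every arc $I$, then*
$$\int_Hd\cdot C(\nabla)p_\Gamma=\sum_Tc_TP_T(\Gamma).$$

The proof is in Appendix A. The cubics (7) are translation invariant because $\mathbf 1^\top\Lambda\mathbf 1=\mathbf 1^\top\Lambda'\mathbf 1=0$.

To compute the coefficients, let $v(I)=\mathbf 1_I^\top\Gamma\mathbf 1_I$ and
$$\begin{aligned}\varphi(I)&=\mathbf 1_I^\top\Gamma\mathbf 1-\tfrac12\big[\gamma(t)+\gamma(|I|)-\gamma(|\bar I|)\big]\\&=\tfrac12\big[v(I)-\gamma(|I|)\big]-\tfrac12\big[v(\bar I)-\gamma(|\bar I|)\big].\end{aligned}\tag{9}$$
Then $\varphi(\bar I)=-\varphi(I)$. By (4), the value at $\Gamma^s$ for $I=(i,j]$ is
$$\varphi_s(I)=\begin{cases}-\eta_{\{i,j,s\}}&\text{if $s$ is interior to } I,\\0&\text{if } s\in\{i,j\},\\ \eta_{\{i,j,s\}}&\text{if $s$ is interior to }\bar I.\end{cases}\tag{10}$$

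**Lemma 4.** *On every spanning surface, $\iint C(\mathbf 1_I)=0$ for each arc $I$, and $\iint c_T=\eta_T^2/2$ for each $T$.*

*Proof.* Put $Q=\lambda^\top\Gamma\lambda$, $G=\lambda^\top\Gamma\mathbf 1$ and $G_s=\lambda^\top\Gamma^s\mathbf 1$. By (8), $\mathrm dQ=2\lambda_k\,\mathrm dG$ on the $k$th edge of the loop. Therefore
$$\iint C(\lambda)=-\frac12\oint G\,\mathrm dQ=-\frac12\sum_s(\lambda_s-\lambda_{s+1})G_s^2 .$$
For $\lambda=\mathbf 1_{(i,j]}$, (10) gives $G_i=G_j$, so the sum vanishes.

For $\lambda=\mathbf 1_{I_1}-\mathbf 1_{I_2}$, the nonzero differences $\lambda_s-\lambda_{s+1}$ are $-1,2,-1$, at $s=i,j,k$. Also $G_i=G_j-\eta_T$ and $G_k=G_j+\eta_T$. The integral is thus $\eta_T^2$. ∎

Each coefficient therefore has a nonnegative integral. But $P_T$ varies over the surface, so we need a surface on which $c_T\ge0$ pointwise.

### 4.3 A Surface with Nonnegative Coefficients

Assume the hypotheses of Theorem 2, and write $[n]=1+\rho+\dots+\rho^{n-1}$, with $[0]=0$. Then (4) becomes
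$$\eta_T=\kappa(1-\rho)[a][b][c].\tag{11}$$

The *fan* is the set of probability vectors $\theta$ on the cuts that are supported on $\{0,s-1,s\}$ for some $2\le s\le t-1$. We orient each of its triangles by the coordinates $(\theta_{s-1},\theta_s)$. Put $\psi_s=\varphi_s/\kappa$ and $\psi=\sum_s\theta_s\psi_s$.

Define a symmetric matrix $E(\theta)$ by
$$\lambda^\top E\lambda=-\sum_{0\le i<j<t}e_{ij}(\lambda_i-\lambda_{i+1})(\lambda_j-\lambda_{j+1}),$$
where $e_{ij}=\sum_s\theta_s|\psi_s(I)|-|\psi(I)|$ for $I=(i,j]$. Our surface is
$$\Gamma(\theta)=\sum_s\theta_s\Gamma^s+\kappa E(\theta).$$

By (10), neighboring cuts never give $\psi_s(I)$ strictly opposite signs. So $E=0$ on the boundary of the fan, and the surface is bounded by the loop.

Since $E\mathbf 1=0$, we have $\varphi=\kappa\psi$ on the surface. At $\Gamma^s$ we have $v(I)=\gamma(|I|)+\kappa(\psi_s(I)-|\psi_s(I)|)$. Since $\mathbf 1_I^\top E\mathbf 1_I=e_{ij}$ for both arcs with endpoints $i,j$, it follows that
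$$v(I)=\gamma(|I|)+2\kappa\min\{0,\psi(I)\}.\tag{12}$$
In words, of any two complementary arcs, at least one keeps its true variance.

The next three lemmas are proved in Appendices B–D.

**Lemma 5.** *Let $W(n)=[n][t-n]$. The ratio $\psi(I)/W(|I|)$ lies in $[-1,1]$ and does not increase when the arc $I$ is enlarged.*

**Lemma 6.** *Suppose $\psi(I_1),\psi(I_2),\psi(I_3)\ge0$ at an interior point of a fan triangle. Then $(\psi(I_1),\psi(I_2))$ has nonnegative Jacobian on that triangle.*

**Lemma 7.** *Every $\Gamma(\theta)$ is positive definite.*

*Proof of Theorem 2.* By Lemma 7, $\Gamma(\theta)$ is a spanning surface. Divide the fan triangles into polygons on whose interiors every $\psi(I)$ has constant sign. The surface is affine on each polygon.

Fix a polygon. Let $\chi(I)=\mathbf 1_{\{\psi(I)<0\}}$, $g(I)=\mathbf 1_I^\top\Lambda\mathbf 1$ and $g'(I)=\mathbf 1_I^\top\Lambda'\mathbf 1$. Differentiating (12) gives
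$$\mathbf 1_I^\top\Lambda\mathbf 1_I=2\chi(I)g(I),$$
and likewise for $\Lambda'$. Hence $C(\mathbf 1_I)=0$, and Lemma 3 applies.

Fix $T$, and use subscripts $1,2,3$ for its arcs. For $\lambda=\mathbf 1_{I_1}-\mathbf 1_{I_2}$, the parallelogram identity gives
$$\lambda^\top\Lambda\lambda=4\chi_1g_1+4\chi_2g_2-2(1-\chi_3)(g_1+g_2).$$
This also holds if $\psi(I_3)$ vanishes identically, since then $g_1+g_2=0$. Substituting into (7) yields
$$c_T=(1-\chi_1-\chi_2-\chi_3)(g_1g_2'-g_2g_1').$$

If $\psi(I_1)<0$, Lemma 5 gives $\psi(\bar I_2)<0$ and $\psi(\bar I_3)<0$, so $\chi_2=\chi_3=0$. By symmetry, at most one of $\chi_1,\chi_2,\chi_3$ equals $1$. If one does, $c_T=0$. If none does, $c_T$ is $\kappa^2$ times the Jacobian in Lemma 6.

Thus $c_T\ge0$ everywhere. By Lemma 4 and (11), $2c_T/\eta_T^2$ is a probability density on the fan. Let $\bar P_T$ be the average of $P_T(\Gamma(\theta))$ under it. Proposition 1 and Lemma 3 give
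$$t(L_P-L)=\tfrac12\sum_T\eta_T^2\bar P_T$$
for every schedule. This proves (6), and Lemma 1 covers the other spending orders. ∎

### 4.4 Analysis of General Covariances

Let $\delta=\max_{1\le k<t}|r(k)-r(t-k)|$. If $\delta=0$, Theorem 1 gives $V_R=V_P$.

**Theorem 3.** *Let demand be stationary normal, with $\Gamma^0$ positive definite and $\delta>0$.*

*(a) If $t=3$, then for every cap*
$$V_R-V_P=\frac\alpha6\big(r(1)-r(2)\big)^2\,\mathbb E_\theta\,p_{\theta_0\Gamma^0+\theta_1\Gamma^1+\theta_2\Gamma^2}(0)>0,$$
*where $\theta$ is uniform on the simplex.*

*(b) For given $t,\mu,q,\sigma$, there is $\varepsilon>0$ such that $V_R>V_P$ whenever $\max_{1\le k<t}|r(k)|\le\varepsilon$.*

*(c) For fixed $t$ and a fixed demand law, $L_R/L_P\to0$ as $q\to\infty$.*

The proof is in Appendix E. By (c), the two plans have equal value for all caps if and only if $\delta=0$.

## 5 Regime-Switching Demand

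Now suppose that each month's demand repeats the previous one with probability $\rho\in(0,1)$. Otherwise it is redrawn independently from a fixed integrable law, and a new *regime* begins. The first $n$ months contain exactly $j$ regimes with probability
$$w_j(n)=\binom{n-1}{j-1}(1-\rho)^{j-1}\rho^{n-j}.$$

Let $\xi_1,\xi_2,\dots$ be independent copies of $D_1-q$. Independently, let $(n_1,\dots,n_j)$ be uniform among the positive integer vectors with sum $n$. Put
$$\ell_j(n)=\mathbb E\Big(\sum_{i=1}^j\frac{n_i}{n}\,\xi_i\Big)^+.$$

**Theorem 4 (The period plan is better).** *For every $t\ge3$ and every cap $q$,*
$$V_P-V_R=\alpha\sum_{j=2}^{t-1}w_j(t)\,\frac{t-j}{j}\,\big[\ell_j(t)-\ell_j(t-1)\big]\ge0 .$$
*The inequality is strict if $D_1$ is a nondegenerate normal variable.*

*Proof.* Given the number of regimes in the first $t$ months, their lengths are uniform as above. So the regime totals of $X$ are exchangeable. The maximum $M_t$ is attained at a regime boundary. We may therefore apply (1) to the regime totals, since Lemma 2 extends (1) to exchangeable steps.

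The $j$th regime, truncated at month $t$, ends in month $n<t$ with probability $(1-\rho)w_j(n)$. It ends in month $t$ with probability $w_j(t)$. In both cases the first $j$ lengths are uniform given their sum. Hence
$$\mathbb EM_t=z(t)+(1-\rho)\sum_{n<t}z(n),\qquad z(n)=\sum_j\frac nj\,w_j(n)\ell_j(n).$$

By (2), $L_R=z(t)-\rho z(t-1)$. The formula now follows from three identities:
$$L_P=\sum_jw_j(t)\ell_j(t),\qquad\rho(t-1)w_j(t-1)=(t-j)w_j(t),\qquad\ell_1(t)=\ell_1(t-1).$$

For the sign, we use one step of Pólya's urn. Start from a uniform vector with sum $t-1$, and add one to part $i$ with probability $n_i/(t-1)$. The new vector $n'$ is uniform with sum $t$, because $\sum_i(n_i'-1)=t-j$ does not depend on $n'$.

The conditional mean of $n_i'/t$ is $n_i/(t-1)$. Jensen's inequality gives $\ell_j(t)\ge\ell_j(t-1)$. For $j\ge2$, the new average can take either sign when $\xi$ lies in a suitable nonempty open set. This gives strictness in the normal case. ∎

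**Corollary 2.** *Let $0<\rho<1/3$. Consider a Gaussian AR(1) consumer and a regime-switching consumer, both with monthly law $N(\mu,\sigma^2)$ and autocovariance $\sigma^2\rho^k$. At equal prices, for every $t\ge3$ and every cap, the first strictly prefers rollover and the second strictly prefers the period plan.*

## 6 Numerical Examples

Take $t=3$, $q=\mu$ and $\alpha=1$.

We first check Theorem 3(a) independently. Let $D_n=\mu+Y_n-Y_{n-1}$, with i.i.d. standard normal $Y_n$. By (2), $L_R$ is the difference between the expected maxima of four and of three standard normals. This gives $L_R\approx0.183091$, while $L_P=1/(3\sqrt\pi)\approx0.188063$. The gap is about $0.004972$.

In Theorem 3(a), the determinant of the interpolated matrix has mean $68/15$. Jensen's inequality then bounds the gap below by $\frac16(2\pi)^{-3/2}\sqrt{15/68}\approx0.004970$, in close agreement.

For the consumers of Corollary 2 with $\rho=0.3$, the values of $V_R-V_P$ are about $0.0005\sigma$ and $-0.0032\sigma$. The gaps are small at this cap. For the normal consumer, however, the ratio $L_P/L_R$ grows without bound as the cap increases.

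## 7 Conclusion

Under the demand model of [1], a period plan of integer length has exactly the value of newest-first rollover. This is the lowest value among all plans with that lifetime and quota. Under correlated demand, either plan can be better, and the monthly distribution and autocovariance do not determine which.

We conjecture that rollover is at least as good for every stationary normal demand. Condition (5) is used only in Lemma 7. A different spanning surface might therefore reach stronger correlations.

## Appendix A: Proof of Lemma 3

By translation invariance, $C$ is a cubic in $y_i=\lambda_i-\lambda_{i+1}$ on the space $\sum_iy_i=0$. Let $\Pi_T$ be the plane of such vectors supported on $T=\{i,j,k\}$. Arcs correspond to the vectors $y=e_j-e_i$. So $C$ vanishes on the three lines of $\Pi_T$ where one coordinate is zero. It is therefore a multiple of $y_iy_jy_k$ on $\Pi_T$, and evaluation at $(-1,2,-1)$ shows that the multiple is $c_T$.

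The remainder $C-\sum_Tc_Ty_iy_jy_k$ vanishes on every $\Pi_T$. Write it in the free coordinates $y_1,\dots,y_{t-1}$. The planes with $0\in T$ eliminate all monomials in at most two variables. The other planes eliminate the remaining monomials. Hence $C=\sum_Tc_Ty_iy_jy_k$.

The operator $\nabla_i=\partial_i-\partial_{i+1}$ is tangent to $H$, and it raises $S_i$ relative to the other partial sums. Thus $\nabla_id=1/t-\mathbf 1_{\{S_i\text{ is minimal}\}}$ almost everywhere. Integration by parts gives
$$\int_Hd\cdot\nabla_i\nabla_j\nabla_kp_\Gamma=\int_{H\cap\{S_i\text{ is minimal}\}}\nabla_j\nabla_kp_\Gamma .$$
Use the volume-preserving coordinates $z_l=S_l-S_i$, $l\ne i$. The region becomes the positive orthant, and $\nabla_l=\partial/\partial z_l$. Integrating in $z_j$ and $z_k$ gives $P_T(\Gamma)$. ∎

## Appendix B: Proof of Lemma 5

Since $[a+b]=[a]+\rho^a[b]$,
$$[a]/[a+b]\ \text{ is nondecreasing in } a\ge0\text{ for each fixed } b\ge1.\tag{13}$$
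Hence $m(a,b)=(1-\rho)[a][b]/[a+b]$ is nondecreasing in both arguments. It also lies in $[0,1]$.

By (10) and (11), $\psi_s(I)/W(|I|)$ equals $-m(a,b)$ if $s$ splits $I$ into parts of lengths $a,b$. It equals $m(a,b)$ if $s$ splits $\bar I$ in that way, and it is zero at the endpoints. Enlarging $I$ lengthens the parts of $I$ and shortens those of $\bar I$. So the lemma holds for each $\psi_s$, and hence for their average $\psi$. ∎

## Appendix C: Proof of Lemma 6

Let $\Phi=(\psi(I_1),\psi(I_2))$, with value $\Phi_s$ at cut $s$. By (9) and (10), the sum $\psi(I_1)+\psi(I_2)+\psi(I_3)$ is the positive constant $\eta_T/\kappa$. All three terms are nonnegative exactly when $\Phi$ lies in the triangle with vertices $\Phi_i,\Phi_j,\Phi_k$.

We claim that, for every $Z$ in this triangle and every $s$,
$$\det(\Phi_{s-1}-Z,\ \Phi_s-Z)\ge0.\tag{14}$$
This suffices: for $Z=\Phi(\theta)$, the determinant is $\theta_0$ times the Jacobian on the fan triangle $\{0,s-1,s\}$.

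The determinant is affine in $Z$, so it is enough to check the three vertices. Cyclically relabeling the arcs acts on the plane by an affine map of determinant one. We may therefore take $Z=\Phi_j=0$.

Claim (14) does not involve the fan, so we may rotate the labels to get $0=j<k<i<t$. By (10) and (11),
$$\frac{\Phi_s}{1-\rho}=\begin{cases}\big([t-i][s][i-s],\ -[s][k-s][t-k]\big),&1\le s\le k,\\ \big([t-i][s][i-s],\ [k][s-k][t-s]\big),&k\le s\le i,\\ \big(-[i][s-i][t-s],\ [k][s-k][t-s]\big),&i\le s\le t-1.\end{cases}$$

Write $\Phi_s=(u_s,v_s)$ and apply (13) in each range.

- In the first range, $u_s>0$ and $v_s/u_s$ is nondecreasing.
- In the second, divide by $[s][t-s]$. Both coordinates are nonnegative, the first is nonincreasing, and the second is nondecreasing.
- In the third, $v_s>0$ and $u_s/v_s$ is nonincreasing.

In each case $\det(\Phi_{s-1},\Phi_s)\ge0$. The two steps adjacent to cut $j$ have determinant zero. ∎

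## Appendix D: Proof of Lemma 7

Write $\Gamma(\theta)=\sigma^2\mathrm{Id}+\kappa R$. A single coordinate has no interior cut, so its $\psi$ is nonnegative. By (12), $R$ has zero diagonal. We first prove
$$R_{a,a+n}\le\rho^{n-1}+\rho^{t-n-1},\qquad1\le n<t.\tag{15}$$

By symmetry, assume $n\le t/2$. Let $b=a+n$ and
$$I=\{a+1,\dots,b-1\},\quad J=I\cup\{a\},\quad J'=I\cup\{b\},\quad K=I\cup\{a,b\}.$$
Put $\psi(\emptyset)=0$ and $\psi_-=\min\{0,\psi\}$. Equations (12) and (9) give
$$R_{ab}=\rho^{n-1}+\psi_-(K)+\psi_-(I)-\psi_-(J)-\psi_-(J'),$$
$$\psi(K)+\psi(I)-\psi(J)-\psi(J')=\rho^{t-n-1}-\rho^{n-1}.$$

There are three cases.

- If $\psi(J),\psi(J')\ge0$, then $R_{ab}\le\rho^{n-1}$.
- If both are negative, so is $\psi(K)$ by Lemma 5. Then $R_{ab}\le\rho^{t-n-1}$.
- If only one is negative, say $\psi(J)$, then $\psi(K)<0$ and $R_{ab}\le\rho^{n-1}+\psi(K)-\psi(J)$.

In the last case, $n\le t-n$ implies
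$$W(n)-W(n+1)=\frac{\rho^{t-n-1}-\rho^n}{1-\rho}\le\rho^{t-n-1}.$$
Lemma 5 then gives
$$\psi(K)-\psi(J)\le\big(W(n)-W(n+1)\big)\frac{|\psi(J)|}{W(n)}\le\rho^{t-n-1}.$$
This proves (15).

Let $N$ be the circulant matrix with zero diagonal whose other entries are the right side of (15). Its row sums are $2[t-1]$. Since $E\mathbf 1=0$, each row sum of $R$ is an average of numbers $[l]+[t-1-l]\ge[t-1]$. So $N-R$ is symmetric and entrywise nonnegative, with row sums at most $[t-1]$. Its operator norm is therefore at most $[t-1]$.

Put $\zeta=\rho^{t-1}$. The eigenvalues of $N$ are $2\operatorname{Re}\frac{z-\zeta}{1-\rho z}$, where $z^t=1$. This real Möbius map sends the unit circle to a circle whose extreme real parts occur at $z=\pm1$. Hence the eigenvalues of $R$ lie between $-B$ and $3/(1-\rho)$, where
$$B=\frac{2(1+\zeta)}{1+\rho}+\frac{1-\zeta}{1-\rho}=\frac{3-\rho+\zeta(1-3\rho)}{1-\rho^2}.$$

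If $\rho\le1/3$, then $\zeta\le\rho$ gives $B\le3$. If $\rho\ge1/3$, then $B\le2/(1-\rho)$. For either sign of $\kappa$, condition (5) makes $\sigma^2\mathrm{Id}+\kappa R$ positive definite. ∎

## Appendix E: Proof of Theorem 3

For (a) and (b), use the flat surface $\sum_s\theta_s\Gamma^s$ over the fan. It is positive definite by convexity. By Lemma 4, the integrated cubic $\iint C$ satisfies the hypotheses of Lemma 3, with coefficients $\eta_T^2/2$.

(a) The fan is a single triangle, so $C$ is constant. There is one set $T$, with $\eta_T=r(1)-r(2)$ and $P_T(\Gamma)=p_\Gamma(0)$. Proposition 1 gives the formula.

(b) Each entry of $\Gamma^s-\Gamma^0$ is zero or has the form $r(k)-r(t-k)$. So the coefficients of $C$ are $O(\delta^2)$. The integrals $\int_Hd\cdot\partial_a\partial_b\partial_cp_\Gamma$ are Lipschitz in $\Gamma$ near $\sigma^2\mathrm{Id}$. Hence
$$t(L_P-L_R)=\tfrac12\sum_T\eta_T^2P_T(\sigma^2\mathrm{Id})+O(\varepsilon\delta^2).$$
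For arc lengths $(1,k,t-1-k)$, equation (4) gives $\eta_T=\sum_{l=1}^k[r(l)-r(t-l)]$. Thus $\delta\le2\max_T|\eta_T|$, and the first term dominates for small $\varepsilon$.

(c) Under $\Gamma^0$, put $\beta_j=\operatorname{Cov}(S_j,A)/\gamma(t)-j/t$. Then $\beta_{t-j}=-\beta_j$. Consecutive row sums of $\Gamma^0$ differ by $r(k)-r(t-k)$, so $\delta>0$ implies that some $\beta_j$ is negative.

Given $A=y$, the corresponding $S_j$ is normal, with a fixed variance and mean
$$(j/t+\beta_j)\,y+t\beta_j(q-\mu).$$
Let $\mathbb P^*$ be the law weighted by $A^+/\mathbb EA^+$. As $q\to\infty$, we have $A\to0$ in $\mathbb P^*$-probability, so $\mathbb P^*(S_j>0)\to0$. Since $f\le A^+\mathbf 1_{\{S_j>0\}}$,
$$L_R/L_P\le t\,\mathbb P^*(S_j>0)\to0 .\qquad∎$$
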